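# Perfect adaptation of all long-time cumulants in exponentially ergodic reaction networks under antithetic integral control

Claude

*Autonomous unpublished manuscript*

## Abstract

The antithetic integral controller sets the stationary mean of a species $X_\ell$ to a value $\mu/\theta$ that does not depend on the controlled network. Fluctuations around this mean have been described by network-dependent and mostly approximate formulas. We prove that the long-time fluctuations adapt perfectly too. Whenever the closed loop is exponentially ergodic, the $n$-th cumulant of $\int_0^tX_\ell$ equals $n!\,\mu t/\theta^n+O(1)$ for every $n$, as for a birth–death process. The kinetics, the gains and any added feedback are arbitrary, provided that they leave the integrator intact.

We then follow this law into the large deviations, for set-points above the basal mean. We treat a class containing the stable output-controllable unimolecular networks and gene expression with dimerization, each with bounded feedback. In a window around the set-point, a time average $y$ has rate $(\sqrt{\theta y}-\sqrt\mu)^2$. Below a threshold set by a drift condition, we determine exactly where the universal cumulant generating function fails.

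Finally, we prove a converse under an exponential moment condition. A network whose mean is proportional to a ratio of two rate constants attains the lower bound on its long-time variance exactly when these two reactions integrate the regulation error.

## Author summary

An integral controller keeps the average level of a molecule constant when the rest of the cell changes. The noise is usually thought to have no such protection. We show that, in a stable loop with an exact antithetic integrator, the statistics of the output accumulated over a long time are set by two reactions of the controller. Extra negative feedback can make the fluctuations smaller, but they then last proportionally longer.

## Introduction

Briat, Gupta and Khammash introduced the antithetic integral controller in [1]. They showed that, in an ergodic loop, the population mean and the time average in a single cell both converge to the set-point. The motif has since been built in cells, and an integrator of this type is necessary for the strongest form of robust adaptation [3, 4].

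In [2] the same authors asked how much noise this adaptation costs, and how much of the cost negative feedback can remove. A moment closure gave them an approximate stationary variance for unimolecular networks with fast annihilation. Their simulations suggested a trade-off between variance and settling-time. Bimolecular networks and slow annihilation were left open. They also recorded four exact invariants, among them $\mathrm{Cov}_\pi(X_\ell,Z_1-Z_2)=\mathbb E_\pi[X_\ell]$, which looked to them like a coincidence.

Later work has studied variance [5–7], power spectra [8] and information rates [9], largely by linearization, moment identities and numerical computation. The quantities studied there depend on the controlled network.

We show that the covariance invariant reflects a general fact: over long times, the controlled species accumulates like a birth–death process with rates $\mu$ and $\theta$. This gives an exact trade-off between variance and settling-time. It also gives explicit exponents for rare events, including for the dimerization network of [2], whose stationary variance is not known in closed form.

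The second cumulant can be anticipated from the linear noise approximation, or from fluctuation–response relations [10–12]. To our knowledge, the universality of all cumulants, its range in the large deviations, and the characterization of integrators by least noise are new. Our tools are classical: exponential tilting and regeneration [13, 14], and multiplicative drift conditions [15]. The closest analogue we know is a stable queue, whose departures inherit the large deviations of its arrivals up to a threshold [16]. That an unbounded boundary term can create such a threshold is also known in statistical physics [17].

### Reaction networks

A network has finitely many reactions, with stoichiometric vectors $\zeta_j\ne0$ and propensities $\lambda_j\ge0$. The propensities need not be mass-action. The copy numbers form a continuous-time Markov chain [18], which we assume non-explosive.

An irreducible chain is *exponentially ergodic* if its transition probabilities converge exponentially fast to a stationary distribution $\pi$. Equivalently, the return time to a state has an exponential moment, either in continuous time or for the chain sampled at fixed intervals [19, 20].

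The quantity of interest is the integrated output
$$Y(t)=\int_0^tX_\ell(u)\,du .$$
It governs the amount of any product made at a rate proportional to $X_\ell$.

### Antithetic integral control and integrators

The controller of [1] consists of the reference, measurement, comparison and actuation reactions
$$\emptyset\xrightarrow{\ \mu\ }Z_1,\qquad \emptyset\xrightarrow{\ \theta X_\ell\ }Z_2,\qquad Z_1+Z_2\xrightarrow{\ \eta\ }\emptyset,\qquad \emptyset\xrightarrow{\ kZ_1\ }X_1, \tag{1}$$
with $\mu,\theta,\eta,k>0$. We write $m=\mu/\theta$ for the set-point and $W(t)$ for the state of the closed loop.

We say that a network **has an integrator** if one reaction has propensity $\mu$, another has propensity $\theta X_\ell$, and their counts $N_+$ and $N_-$ satisfy
$$Z(t)-Z(0)=N_+(t)-N_-(t) \tag{2}$$
for some function $Z$ of the state.

Every network controlled by (1) has the integrator $Z=Z_1-Z_2$. It keeps it when we add species and reactions that do not change $Z_1-Z_2$, such as proportional or derivative feedback. The birth–death process $\emptyset\xrightarrow{\mu}X\xrightarrow{\theta}\emptyset$ also has an integrator, namely $Z=X$. For that process, the covariance invariant of [2] says that the variance equals the mean.

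### Negative feedback and the unactuated network

The assumptions of this subsection are used only for Theorem 4 and Corollary 5.

We count any feedback reaction $\emptyset\xrightarrow{F(X)}X_1$ as part of the network on $X_1,\dots,X_d$. The *unactuated network* is this network without the controller (1). Let $E$ be the set of states reachable from $0$ by its reactions and by additions of $X_1$. Write $|x|=\sum_ix_i$. We assume the following on $E$.

**(H1) Stability.** For some $s>0$ there are $h\in(0,\infty)^d$, $c\geq0$ and $\delta>0$ such that
$$\sum_j\lambda_j(x)\big(e^{h\cdot\zeta_j}-1\big)+sx_\ell\le c-\delta|x|. \tag{3}$$
We denote by $s_c\in(0,\infty]$ the supremum of such $s$.

**(H2) Emptying.** The unactuated network can reach $0$ from every state.

**(H3) A path to the output.** There are indices $i_1=1,\dots,i_\nu=\ell$ and reactions $j_1,\dots,j_{\nu-1}$ such that $j_p$ increases $X_{i_{p+1}}$ and, for some constant $C$,
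$$x_{i_p}+\sum_{j:\ \zeta_{j,i_p}<0}\lambda_j(x)\le C\big(1+\varphi_p(x)\big),\qquad 1\le p\le\nu. \tag{4}$$
Here $\varphi_p=\lambda_{j_p}$ for $p<\nu$, and $\varphi_\nu(x)=x_\ell$.

Call a mass-action unimolecular network *stable* if the matrix of its mean dynamics is Hurwitz. With any bounded $F$, it satisfies (H1): take for $h$ a small multiple of a positive linear Lyapunov vector. It satisfies (H2), because its first-order reactions alone lead to extinction. It satisfies (H3) if its graph has a path from $X_1$ to $X_\ell$, which is the output controllability condition of [1]. Dimerization is checked in the examples.

Under (H1) and (H2), the unactuated network has a unique stationary distribution. Its mean output is the *basal mean* $m_0$. We also define its growth rate
$$\Lambda_0(s)=\sup_{x\in E}\ \lim_{t\to\infty}\frac1t\log\mathbb E^0_x\big[e^{sY(t)};\,X(t)=x\big], \tag{5}$$
where $\mathbb E^0$ refers to the unactuated network. The limit exists by superadditivity. None of $m_0$, $s_c$, $\Lambda_0$ depends on $k$ or $\eta$.

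## Results

The proofs are given in the Supplementary information.

### An exponential invariant

For $s<\theta$, put
$$r=\frac{\theta}{\theta-s},\qquad \Lambda_*(s)=\frac{\mu s}{\theta-s}=\mu(r-1).$$
Replacing $(\mu,\theta)$ by $(\mu r,\theta/r)$ in the two reactions of the integrator gives the *tilted network*. All other propensities, including $F$, are kept fixed. The tilted set-point is $mr^2=\Lambda_*'(s)$.

Multiplying a propensity $\lambda$ by $\alpha$ multiplies the density of a path by $\alpha^{N(t)}\exp(-(\alpha-1)\int_0^t\lambda)$, where $N$ counts that reaction. By (2), the likelihood ratio of the tilted network is therefore
$$M_s(t)=r^{Z(t)-Z(0)}\,e^{sY(t)-t\Lambda_*(s)} . \tag{6}$$
This is a nonnegative local martingale in every network with an integrator. If the tilted network is non-explosive, then for every event $B$ determined by time $t$,
$$\mathbb E\big[e^{sY(t)};B\big]=e^{t\Lambda_*(s)}\ \widetilde{\mathbb E}\big[r^{Z(0)-Z(t)};B\big]. \tag{7}$$
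The controlled network enters only through the last factor. That factor is not automatically negligible, since $Z$ is unbounded in both directions.

### The universal law of the integrated output

Let $\Gamma$ be the compound Poisson process that jumps at rate $\mu$ by exponential amounts of mean $1/\theta$. Its cumulant generating function is $t\Lambda_*(s)$.

**Theorem 1.** *Let a network with an integrator have a stationary distribution $\pi$. Start it from $\pi$, or from a state of positive $\pi$-probability. It can be constructed together with $\Gamma$ so that*
$$\lim_{K\to\infty}\ \sup_{t\ge0}\ \mathbb P\big(|Y(t)-\Gamma(t)|>K\big)=0 .$$
*In particular, $\mathbb E_\pi[X_\ell]=m$, and $(Y(t)-mt)/\sqrt t$ converges in law to a centered Gaussian of variance $2\mu/\theta^2$.*

No moment assumption is made. The fluctuations grow like $\sqrt t$, while their network-dependent part stays of order one.

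**Theorem 2.** *Let a network with an integrator be exponentially ergodic, and start it from a fixed state. Then $\log\mathbb E e^{sY(t)}-t\Lambda_*(s)$ stays uniformly bounded, as $t\to\infty$, on a complex neighborhood of $s=0$. For every $n\ge1$, the $n$-th cumulant of $Y(t)$ is*
$$\frac{n!\,\mu}{\theta^n}\,t+O(1). \tag{8}$$

Perfect adaptation of the mean is the case $n=1$.

### An exact trade-off between variance and settling-time

Let $\mathcal C(t)$ be the stationary autocovariance of $X_\ell$. Put
$$e(t)^2=\sum_w\pi(w)\big(\mathbb E_w[X_\ell(t)]-m\big)^2,\qquad T_{\rm set}=\int_0^\infty\frac{e(t)}{e(0)}\,dt .$$
This settling-time refers to mean trajectories started from typical states.

**Corollary 3.** *In the setting of Theorem 1, suppose that $\mathrm{Var}_\pi(X_\ell)<\infty$. Then*
$$\mathrm{Var}_\pi(X_\ell)\;T_{\rm set}\ \ge\ \mu/\theta^2, \tag{9}$$
*with equality for the birth–death process. If also $\mathbb E_\pi[Z^2]<\infty$, then*
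$$\lim_{\gamma\downarrow0}\int_0^\infty e^{-\gamma t}\mathcal C(t)\,dt=\mu/\theta^2 . \tag{10}$$
*In that case, a passive product made at rate $\alpha X_\ell$ and degraded at rate $\gamma$ per molecule has a stationary Fano factor that tends to $1+\alpha/\theta$ as $\gamma\downarrow0$.*

By (10), a feedback that halves the stationary variance exactly doubles the integrated correlation time.

### The range of the universal law

Start the closed loop from the empty state, and define
$$\Lambda(s)=\limsup_{t\to\infty}\frac1t\log\mathbb E e^{sY(t)},\qquad s_-=\theta\Big(1-\sqrt{m/m_0}\Big),$$
with $s_-=-\infty$ if $m_0=0$.

**Theorem 4.** *Assume (H1)–(H3) and $m_0<m$. For all $k,\eta>0$, the closed loop is exponentially ergodic and has finite stationary moments of all orders. Moreover:*

*(a) If $s_-\le s\le0$, then $\Lambda(s)=\Lambda_*(s)$.*

*(b) If $0<s<\min(\theta,s_c)$, then $\Lambda(s)=\max\{\Lambda_*(s),\Lambda_0(s)\}$. The maximum equals $\Lambda_*(s)$ for small $s$.*

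*(c) If $s<s_-$, then $\Lambda(s)<\Lambda_*(s)$.*

*(d) If $s\ge\theta$, then $\Lambda(s)=\infty$. For a stable unimolecular network with bounded $F$, this also holds for all $s>s_c$.*

*In (a) and (b) the upper limit is a limit.*

There are three ways for the universal law to fail. In (c), the tilted set-point lies below the basal mean, where the controller cannot enforce it. In (b), the network may produce a large output on its own while $Z_2$ accumulates and switches the controller off. In (d), the descendants of a few molecules may do the same. None of these boundaries depends on $k$ or $\eta$.

For $y>0$, put
$$I(y)=\big(\sqrt{\theta y}-\sqrt\mu\big)^2,\qquad s(y)=\theta-\sqrt{\mu\theta/y}.$$
The network tilted by $s(y)$ has set-point $y$. Let $B_t=\{Y(t)\ge yt\}$ if $y>m$, and $B_t=\{Y(t)\le yt\}$ if $y<m$.

**Corollary 5.** *Under the assumptions of Theorem 4, suppose that either $m_0<y<m$, or $y>m$ with $s(y)<s_c$ and $\Lambda_0(s(y))<\Lambda_*(s(y))$. This includes all $y\ne m$ close to $m$. Then there are $c,C>0$ such that, for large $t$,*
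$$c\,e^{-tI(y)-\sqrt t}\le\mathbb P(B_t)\le C\,e^{-tI(y)} . \tag{11}$$
*Conditionally on $B_t$, the time average of any bounded function of the state converges in probability to its stationary mean in the tilted network.*

Within this window, a cell with an unusual average output behaves as though its controller had another set-point.

### Connection to least noise

For the converse we assume no integrator. Consider any irreducible network with two distinguished reactions, with propensities $\lambda_\pm$ and counts $N_\pm$. Let $\tau$ be the return time to a fixed initial state. Assume that
$$\tau+Y(\tau)+N_+(\tau)+N_-(\tau)\quad\text{has an exponential moment.} \tag{12}$$
Let $m(a)$ be the stationary mean of $X_\ell$ when $\lambda_\pm$ are replaced by $e^{\pm a}\lambda_\pm$, and write $m=m(0)$. If the mean is proportional to the ratio of the two rate constants, then $m'(0)=2m$.

Let $J=\mathbb E_\pi[\lambda_++\lambda_-]$ be the flux through the two reactions. Let $\sigma^2=\mathbb E[(Y(\tau)-m\tau)^2]/\mathbb E\tau$ be the variance in the central limit theorem for $Y$.

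**Theorem 6.** *Assume (12) and $m'(0)=2m>0$. Then*
$$\sigma^2\ge 4m^2/J. \tag{13}$$
*Put $\mu=J/2$ and $\theta=\mu/m$. Equality holds if and only if $\lambda_+-\lambda_-=\mu-\theta x_\ell$ at every state and some function $Z$ of the state satisfies (2).*

*If the kinetics is mass-action and the state space is the whole nonnegative lattice, equality forces $\lambda_+=\mu$ and $\lambda_-=\theta x_\ell$, and $Z$ can be taken linear.*

Inequality (13) is an instance of the known fluctuation–response inequality [10, 11], whose saturation is studied in general terms in [12]. What we add is the identification of its equality case with integral control.

In the mass-action case, least noise at one parameter value thus forces perfect adaptation of the mean and of every long-time cumulant. This adaptation then holds for all values of the other rates that keep the network exponentially ergodic.

### Example - Gene expression network

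Let mRNA $X_1$ produce protein $X_2=X_\ell$ at rate $k_p$, and let the two species decay at rates $\gamma_r$ and $\gamma_p$. Assume $0\le F\le b$. Condition (3) amounts to
$$k_p(e^{h_2}-1)<\gamma_r(1-e^{-h_1}),\qquad s<\gamma_p(1-e^{-h_2}),$$
so $s_c=\gamma_r\gamma_p/(\gamma_r+k_p)$.

Choose $h$ so that both inequalities become equalities. The left side of (3) is then $F(x)(e^{h_1}-1)$. With $\bar m=bk_p/(\gamma_r\gamma_p)\ge m_0$, this gives
$$\Lambda_0(s)\le\frac{\bar m\,s}{1-s/s_c},\qquad 0<s<s_c. \tag{14}$$
Equality holds when $F\equiv b$, because the Doob transform by $e^{h\cdot x}$ is again an ergodic gene expression network.

Suppose that $F\equiv b$, $0<m_0<m$ and $s_c<\theta$. The two branches of Theorem 4(b) then cross at
$$s_+=\frac{m-m_0}{m/s_c-m_0/\theta}<s_c ,$$
and $\Lambda'$ jumps there. So both branches do occur.

Constitutive expression with mean $m$ has long-time variance $2m/s_c$, against $2m/\theta$ in closed loop. The controller lowers this variance exactly when $\theta>s_c$.

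The parameters of [2] are $k_p=\gamma_r=2$, $\gamma_p=7$, $\mu=10$ and $\theta=2$. The constitutive value is $20/7$. The closed-loop value is $5$ for every feedback that keeps the loop ergodic, including those that bring the stationary variance below its constitutive level. For the Hill feedback $F=K_p/(1+x_2)$ with $K_p<35$, inequality (14) shows that (11) holds for every $y>m_0$ with $y\ne m$.

### Example - Gene expression network with protein maturation

Add the reaction $X_2\to X_3$ at rate $k_p'$, and let the output $X_3$ decay at rate $\gamma_p'$. With $p=k_p'/(\gamma_p+k_p')$, the same calculation gives $s_c=\gamma_r\gamma_p'/(\gamma_r+pk_p)$.

Take $F=0$, so that $m_0=0$ and $\Lambda_0=0$ on $(0,s_c)$. The parameters of [2] give $s_c=8/11$, $\mu=10$ and $\theta=2$. Hence $\Lambda(s)=10s/(2-s)$ for $s<8/11$, and $\Lambda(s)=\infty$ for $s>8/11$. Estimate (11) holds for $0<y<605/49$ with $y\ne5$.

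### Example - Gene expression network with protein dimerization

Add instead the reactions $2X_2\rightleftharpoons X_3$, and let the output $X_3$ decay at rate $\gamma_d'$. With $h=(h_1,h_2,2h_2)$, binding and unbinding drop out of (3). Hence (H1) holds for bounded $F$, and
$$s_c\ge\gamma_d'\Big(1-\frac{k_p^2}{(k_p+\gamma_r)^2}\Big).$$
Every species decays, which gives (H2). Translation followed by dimerization gives (H3).

So (8)–(10) hold for this bimolecular network whenever $m_0<m$, with no condition on $k/\eta$. For $F=0$ and the parameters of [2], we have $s_c\ge8/9$ and $\Lambda_0=0$ on $(0,8/9)$. Then (11) holds for $0<y<16.2$ with $y\neq5$.

## Discussion

The table summarizes Theorem 4, which assumes (H1)–(H3) and $m_0<m$.

| Range of $s$ | Growth rate $\Lambda(s)$ |
|---|---|
| $s<s_-$ | strictly below $\Lambda_*(s)$ |
| $s_-\le s\le0$ | $\Lambda_*(s)$ |
| $0<s<\min(\theta,s_c)$ | $\max\{\Lambda_*(s),\Lambda_0(s)\}$ |
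| $s\ge\theta$; also $s>s_c$ for stable unimolecular networks with bounded $F$ | $\infty$ |

These results separate two design goals. Negative feedback can reduce the instantaneous variance, as found in [2], and this helps a fast downstream process. By Corollary 3, the benefit to the Fano factor disappears for a long-lived product. To reduce that noise at a fixed set-point with this controller, one must raise $\mu$ and $\theta$ together. By Theorem 6, no other network satisfying (12) that encodes its mean in a ratio of two rate constants does better with the same flux through them.

The integrator must be exact, so dilution of the controller species is not covered. We have not computed $\Lambda(s)$ for $s<s_-$ or at $s=s_c<\theta$, nor for $s_c<s<\theta$ outside the unimolecular class. Nor have we determined the tail exponents outside the window of Corollary 5.

## Supplementary information

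Write $L$ and $P_t$ for the generator and semigroup of the closed loop, and $A$ for the generator of the unactuated network. Constants $C$ may change from line to line, but do not depend on the state or on $t$. We use two standard facts.

**(F1)** If $f,g\ge0$ and $Lf\le af+g$, then
$$P_tf\le e^{at}f+\int_0^te^{a(t-u)}P_ug\,du.$$
If $f\ge0$ and $(A+sx_\ell)f\le af$ on a set, then $e^{sY(t)-at}f(X(t))$, stopped on leaving that set, is a supermartingale. The same holds with $L$ in place of $A$. These statements follow from Dynkin's formula and Fatou's lemma. In particular, a positive $f$ with $(A+sx_\ell)f\le af$ on $E$ implies $\Lambda_0(s)\le a$.

**(F2)** Suppose that some state is accessible from all states, that $\Psi\ge1$ has finite sublevel sets, and that $P_T\Psi\le\alpha\Psi+C$ with $\alpha<1$. Then there is a unique stationary distribution $\pi$, and $\pi(\Psi)<\infty$. Moreover, for some $\beta<1$, we have $|P_{nT}f-\pi(f)|\le C\beta^n\Psi$ whenever $|f|\le\Psi$ [20, Chapters 15 and 16].

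### S1. Proof of Theorem 1 and Corollary 3

Start from $\pi$. Use the random time change representation [18], in which
$$N_+(t)=\Pi_+(\mu t),\qquad N_-(t)=\Pi_-(\theta Y(t)).$$
Here $\Pi_\pm$ are independent unit Poisson processes, independent of $W(0)$. Let $S_n$ be the $n$-th point of $\Pi_-$, with $S_0=0$. Then $\Gamma(t)=S_{N_+(t)}/\theta$ has the required law, and
$$S_{N_-(t)}\le\theta Y(t)<S_{N_-(t)+1}. \tag{15}$$
By (2),
$$N_-(t+u)-N_+(t)=N_+(t+u)-N_+(t)-Z(t+u)+Z(0),$$
and, for $t\geq u$,
$$N_+(t)-N_-(t-u)=N_+(t)-N_+(t-u)+Z(t-u)-Z(0).$$
Both quantities are positive outside an event of probability at most
$$\varepsilon(u)=2\,\mathbb P\big(\Pi_+(\mu u)\le\mu u/2\big)+4\,\pi\big(|Z|\ge\mu u/4\big).$$
When they are positive, (15) gives $Y((t-u)^+)\le\Gamma(t)\le Y(t+u)$. The first inequality is trivial for $t<u$. By stationarity,
$$\mathbb P(|Y(t)-\Gamma(t)|>K)\le\varepsilon(u)+\mathbb P(Y(2u)>K).$$
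Let $K\to\infty$, and then $u\to\infty$. Conditioning on $W(0)=w$ costs at most a factor $1/\pi(w)$ and does not change the law of $\Gamma$.

The weak law of large numbers and the central limit theorem pass from $\Gamma$ to $Y$. The ergodic theorem for nonnegative stationary processes then gives $\mathbb E_\pi[X_\ell]=m$. This proves Theorem 1.

For the corollary, note that $|\mathcal C(t)|\le e(0)e(t)$. Hence
$$\mathrm{Var}\,Y(t)=2\int_0^t(t-u)\,\mathcal C(u)\,du\le2t\,\mathrm{Var}_\pi(X_\ell)\,T_{\rm set}.$$
The central limit theorem shows that $e(0)>0$ and, by Fatou's lemma, that $\liminf\mathrm{Var}\,Y(t)/t\ge2\mu/\theta^2$. This proves (9). The birth–death process has variance $m$ and $T_{\rm set}=1/\theta$.

Next, the martingale
$$(N_+(t)-\mu t)-(N_-(t)-\theta Y(t))=\theta Y(t)-\mu t+Z(t)-Z(0)$$
has variance $2\mu t$. Therefore
$$\Big|\theta\sqrt{\mathrm{Var}\,Y(t)}-\sqrt{2\mu t}\Big|\le2\sqrt{\mathrm{Var}_\pi Z}.$$
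Since $\int_0^\infty e^{-\gamma t}\mathcal C(t)\,dt=\frac{\gamma^2}2\int_0^\infty e^{-\gamma t}\,\mathrm{Var}\,Y(t)\,dt$, we obtain (10).

Given the history of $X_\ell$, the product is Poisson with mean $\alpha\int_0^\infty e^{-\gamma u}X_\ell(-u)\,du$. Its Fano factor is thus $1+(\alpha/m)\int_0^\infty e^{-\gamma t}\mathcal C(t)\,dt$, which tends to $1+\alpha/\theta$. ∎

### S2. Proof of Theorem 2

Let $\tau$ be the first positive integer with $W(\tau)=W(0)$. It has an exponential moment.

Since $Z(\tau)=Z(0)$, the supermartingale (6) gives $\mathbb Ee^{sY(\tau)-\Lambda_*(s)\tau}\le1$. By Cauchy–Schwarz, $Y(\tau)$ has an exponential moment. The same argument with $e^{aN_+(t)-\mu(e^a-1)t}$ applies to $N_+(\tau)=N_-(\tau)$.

For small real $s$, the variable
$$\sup_{t\le\tau}M_s(t)\le\exp\big(C|s|(\tau+Y(\tau)+N_+(\tau))\big)$$
is therefore integrable. Optional stopping gives
$$\mathbb E\,e^{sY(\tau)-\Lambda_*(s)\tau}=1. \tag{16}$$
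By analyticity, (16) also holds for small complex $s$.

For $u\in[0,1]$, define
$$f(v,s)=\mathbb E\big[v^\tau e^{sY(\tau)}\big],\qquad g_u(v,s)=\sum_{n\ge0}v^n\,\mathbb E\big[e^{sY(n+u)};\tau>n\big].$$
On $\{\tau>n\}$ we have $Y(n+u)\le Y(\tau)$. So, for some $\varepsilon>0$, both functions are analytic and bounded on $\{|v|<1+2\varepsilon,\ |s|<\varepsilon\}$, uniformly in $u$. Decomposing at the last return gives, for small $v$,
$$\sum_{n\ge0}v^n\,\mathbb Ee^{sY(n+u)}=\frac{g_u(v,s)}{1-f(v,s)}.$$

Since $\mathbb P(\tau=1)>0$, the only zero of $1-f(\cdot,0)$ in $|v|\le1$ is the simple zero $v=1$. After decreasing $\varepsilon$, the same is true in $|v|\le1+\varepsilon$. By Rouché's theorem, $1-f(\cdot,s)$ has exactly one zero in that disc for small $s$. By (16), this zero is $v_s=e^{-\Lambda_*(s)}$.

The residue theorem on the circle $|v|=1+\varepsilon$ now yields
$$\mathbb Ee^{sY(n+u)}=e^{n\Lambda_*(s)}\left(\frac{g_u(v_s,s)}{v_s\,\partial_vf(v_s,s)}+O(e^{-cn})\right)$$
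with $c>0$, uniformly in $u$ and small $s$. The fraction is analytic, is bounded uniformly in $u$, and equals $\mathbb E\tau/\mathbb E\tau=1$ at $s=0$. On a smaller disc, the bracket is thus within $1/2$ of $1$ for large $n$.

Taking logarithms proves the first claim. Cauchy's estimates and $\Lambda_*(s)=\mu\sum_{n\ge1}(s/\theta)^n$ give (8). ∎

### S3. Three lemmas

In this section we assume (H1)–(H3). The parameters $\mu,\theta,k,\eta>0$ are arbitrary, so the lemmas also apply to every tilted network.

The closed loop is non-explosive. Indeed, $Z_1(t)\le Z_1(0)+N_+(t)$, so only finitely many actuations occur in bounded time. Between actuations, $X$ follows the unactuated network, which is non-explosive by (3). The numbers of measurements and comparisons are then finite too.

Write $H(x)=e^{h\cdot x}$, with $h$ as in (3), and $z=z_1-z_2$. By convexity, $H^\alpha$ satisfies (3) with $\alpha s$ in place of $s$, for $0<\alpha<1$.

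**Lemma S1.** *Let $U=H(x)+R^{z_1}$, with $R$ sufficiently large. For every $b>0$ there is $C$ such that*
$$P_tU\le C\big(1+e^{-bt}U\big).$$
*In particular, all exponential moments of $Z_1(t)$ are bounded in $t$. From every state, the closed loop can reach $0$ and states $(0,0,n)$ with arbitrarily large $n$.*

*Proof.* We first show that the number of comparisons in $[0,1]$ tends to infinity in probability as $z_1\to\infty$, uniformly in $(x,z_2)$.

Take any sequence of initial states with $z_1\to\infty$. Fix $K_0$, and let $B$ be the event that at most $K_0$ comparisons occur in $[0,1]$. Say that a random variable $\xi$ *diverges on $B$* if $\mathbb P(B,\ \xi\le K)\to0$ for every $K$.

For a counting process $N$ with integrated propensity $\mathcal A$, optional stopping gives
$$\mathbb P(N(t)\le K,\ \mathcal A(t)\ge K')\le\frac{K+1}{K'},\qquad \mathbb P(\mathcal A(t)\le K,\ N(t)\ge K')\le\frac{K+1}{K'}. \tag{17}$$
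Thus $N(t)$ diverges on $B$ if and only if $\mathcal A(t)$ does.

Extend the path in (H3). Let $j_0$ be actuation, $j_\nu$ measurement and $j_{\nu+1}$ comparison, and let species $i_{\nu+1}$ be $Z_2$. On $B$ we have $Z_1\ge z_1-K_0\ge1$ throughout $[0,1]$. Hence, on $B$, inequality (4) holds for $1\le p\le\nu+1$, with $\varphi_p$ the propensity of $j_p$.

Put $t_p=(p+1)/(\nu+2)$. Let $N_p$ and $\mathcal A_p$ be the count and integrated propensity of $j_p$ at time $t_p$. The lower bound on $Z_1$ shows that $N_0$ diverges on $B$.

Suppose that $N_{p-1}$ diverges on $B$. Let $D$ count the reactions in $[0,t_p]$ that decrease species $i_p$. Throughout $[t_{p-1},t_p]$, this species has at least $N_{p-1}-CD$ molecules. Integrating and using (4) gives, on $B$,
$$N_{p-1}\le C(D+1+\mathcal A_p).$$
By (4) again, the integrated propensity of $D$ is at most $C(1+\mathcal A_p)$ on $B$. By (17), $D$ is bounded in probability on $B\cap\{\mathcal A_p\le K\}$, and hence so is $N_{p-1}$. The probability of that event must therefore tend to zero. So $\mathcal A_p$ and $N_p$ diverge on $B$. For $p=\nu+1$ this says that $\mathbb P(B)\to0$, as claimed.

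Now $R^{Z_1(1)-z_1}$ tends to zero in probability and is dominated by $R^{N_+(1)}$. Hence $P_1R^{z_1}\le e^{-b}R^{z_1}+C$. Iterating, and using $Z_1(u)\le z_1+N_+(u)$ for $u\leq1$, we get
$$P_tR^{z_1}\le C(1+e^{-bt}R^{z_1}).$$

Next, $LH\le(c-\delta|x|+c'z_1)H$ with $c'=k(e^{h_1}-1)$. Where the bracket exceeds $-(b+1)$, we have $|x|\le C+c'z_1/\delta$. So, for $R>\exp(c'\max_ih_i/\delta)$,
$$LH\le-(b+1)H+CR^{z_1}.$$
By (F1), the bound on $P_tU$ follows.

Finally, start from any state and fire the reference reaction many times. By the first step, more than $z_2$ comparisons can then occur, so a state with $x_\ell\ge1$ is reachable. Fire as many measurements as desired, empty the network by (H2), and fire comparisons. This leads to $(0,0,n)$ with $n$ arbitrarily large. Then $n$ references and $n$ comparisons lead to $0$. ∎

The closed loop is therefore irreducible on the states reachable from $0$.

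**Lemma S2.** *The function $\Lambda_0$ is finite and convex on $(-\infty,s_c)$.*

*(i) Let $s<s_c$ and $a>\Lambda_0(s)$. Let $H$ satisfy (3) at $s$. There is $G$ with $H\le G\le CH$ and $(A+sx_\ell)G\le aG$.*

*(ii) $\Lambda_0(s)\le m_0s+O(s^2)$ as $s\to0$.*

*Proof.* Let $q(x)$ be the total propensity at $x$. We have $sx_\ell-q(x)\le\Lambda_0(s)\le c$, the upper bound by (3) and (F1). Convexity follows from Hölder's inequality.

(i) Choose a finite nonempty set $\mathcal K$ and $b>0$ with $(A+sx_\ell-a)H\le b\mathbf 1_{\mathcal K}$. Define
$$g(x)=\mathbb E^0_x\int_0^\infty e^{sY(t)-at}\,\mathbf 1_{\mathcal K}(X(t))\,dt .$$
By (F1), the expected weight $e^{sY-at}$ at the hitting time of $\mathcal K$ is at most $H(x)$. Hence $g\le H\max_{\mathcal K}g$.

To see that this maximum is finite, let $x,x'\in\mathcal K$. Let $Q(x,x')$ be the expected weight at the first jump that lands in $\mathcal K$, on the event that it lands at $x'$. These entries are finite, because $d(x):=a-sx_\ell+q(x)>0$ and only finitely many jumps are possible from $x$. Decomposing at visits to $\mathcal K$,
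$$\int_0^\infty e^{-at}\,\mathbb E^0_x\big[e^{sY(t)};X(t)=x'\big]\,dt=\sum_{n\ge0}\frac{Q^n(x,x')}{d(x')}.$$
For $x=x'$ the left side is finite, since superadditivity bounds the expectation by $e^{t\Lambda_0(s)}$. By Perron–Frobenius, every irreducible diagonal block of $Q$ has spectral radius below one, and so does $Q$.

Thus $g$ is finite. Conditioning on the first jump gives $(A+sx_\ell-a)g=-\mathbf 1_{\mathcal K}$. Take $G=H+bg$.

(ii) Fix $H$ from (H1). For small $|s|$ we have $(A+s(x_\ell-m_0))H\le-H+b$, with $b$ independent of $s$. We also have $A\sqrt H\le-\sqrt H+C$.

Apply (F1) and (F2) to the unactuated network. They show that $g(x)=\int_0^\infty(\mathbb E^0_x[X_\ell(t)]-m_0)\,dt$ satisfies $|g|\le C_1\sqrt H$. The backward equation gives $Ag=m_0-x_\ell$. Enlarge $C_1$ so that also $|x_\ell-m_0|\le C_1\sqrt H$.

Then $G=1+sg+C_1^2s^2H$ is at least $3/4$, and
$$\big(A+s(x_\ell-m_0)\big)G\le s^2(x_\ell-m_0)g+C_1^2s^2(b-H)\le\tfrac43C_1^2b\,s^2\,G .$$
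Apply (F1). ∎

The third lemma controls the last factor in (7). For $\rho>0$ with $\theta(\rho-1)<s_c$, put
$$\kappa(\rho)=\Lambda_0\big(\theta(\rho-1)\big)+\mu(1/\rho-1).$$
By Lemma S2(ii),
$$\kappa(\rho)\le\theta(\rho-1)(m_0-m)+O\big((\rho-1)^2\big). \tag{18}$$

**Lemma S3.** *Start the closed loop from $0$.*

*(i) If $\rho>1$, $a>\kappa(\rho)$ and $a\ne0$, then $\mathbb E\rho^{-Z(t)}\le C(1+e^{at})$.*

*(ii) If $m_0<m$, the closed loop is exponentially ergodic and has finite stationary moments of all orders.*

*(iii) If $m_0>m$, then $\mathbb E\rho_0^{-Z(t)}$ decays exponentially for every $\rho_0\in(0,1)$.*

*Proof.* Fix $\rho\ne1$ and $a>\kappa(\rho)$, and put $s=\theta(\rho-1)$. Choose $a'>\Lambda_0(s)$ and $R_1>1$ with $a'+\mu(R_1/\rho-1)\le a$. Take $G$ from Lemma S2(i) for $a'$, and set
$$V=\rho^{-z}R_1^{z_1}G(x)\ \ge\ \rho^{-z}.$$
The contributions to $LV/V$ are as follows:

- the unactuated network gives at most $a'-sx_\ell$;
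- measurement gives $sx_\ell$;
- the reference reaction gives $\mu(R_1/\rho-1)$;
- actuation gives at most $Cz_1$;
- comparison gives $-\eta z_1z_2(1-1/R_1)$.

The last term outweighs actuation when $z_2$ is large. So, for some integer $n_0\ge1$,
$$LV\le aV+Cz_1V\,\mathbf 1_{\{z_2<n_0\}}. \tag{19}$$

(i) Choose $R_1<\rho$. The last term of (19) is then at most $CH\le CU$. By (F1) and Lemma S1,
$$P_tV\le e^{at}V+C(1+e^{at})U. \tag{20}$$

(ii) By (18), we can choose $\rho>1$ and $a<0$. For large $T$ and some $C'\geq1$, we have $P_TV\le V/2+C'U$ and $P_TU\le U/4+C$. Thus $\Psi=V+4C'U$ satisfies $P_T\Psi\le\Psi/2+C$.

The function $\Psi$ dominates $e^{h\cdot x}$, $R^{z_1}$ and $\rho^{z_2-z_1}$. It therefore has finite sublevel sets and grows faster than any polynomial. Apply (F2).

(iii) By (18), we can choose $\rho\in(\rho_0,1)$ and $a<0$.

*The chain is transient.* By (19), $V$ is a supermartingale until $Z_2<n_0$, and $V\ge\rho^{n_0}$ on that set. From $(0,0,n)$, the probability of reaching it is at most $\rho^{n-n_0}G(0)$. This is below one for large $n$.

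*A drift condition holds outside a finite set.* Since $s<0$, we may take $G$ comparable to $H^{1/4}$. For large $R$, inequality (19) then gives
$$LV\le aV+C\Phi,\qquad \Phi=\rho^{-2z}\sqrt U .$$
Use $Z(t)\le z+N_+(t)$, Cauchy–Schwarz and Lemma S1. With $c_1=\mu(\rho^{-4}-1)/2$, we obtain
$$P_t\Phi\le C\rho^{-2z}e^{c_1t}\big(1+e^{-bt/2}\sqrt U\big).$$
Choose $b>2c_1$, and then $T$ large. With constants depending on $T$,
$$P_T\Phi\le\Phi/4+C\rho^{-2z},\qquad P_TV\le V/4+C'\Phi.$$
So $\Psi=V+8C'\Phi$ satisfies $P_T\Psi\le\frac38\Psi+C\rho^{-2z}$. The ratio $\rho^{-2z}/\Psi$ is at most $\min(\rho^{-z},C/\sqrt U)$, which tends to zero at infinity. Hence, for a finite set $\mathcal K$ containing $0$,
$$P_T\Psi\le\Psi/2+C\mathbf 1_{\mathcal K}. \tag{21}$$

*The two properties imply decay.* For the chain sampled at multiples of $T$, let $\tau_{\mathcal K}$ be the number of steps until it returns to $\mathcal K$. Define a matrix on $\mathcal K$ by
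$$Q_v(w,w')=\mathbb E_w\big[v^{\tau_{\mathcal K}};\ \tau_{\mathcal K}<\infty,\ W(\tau_{\mathcal K}T)=w'\big].$$
By (21), it is finite and continuous for $1\le v\le2$. By transience, $Q_1$ has spectral radius below one, and hence so does $Q_v$ for some $v>1$. Thus $\sum_nv^nP_{nT}(0,\mathcal K)<\infty$.

Iterating (21) now shows that $P_{nT}\Psi(0)$ decays geometrically. Since $\Psi\ge\rho^{-z}$ and $Z$ increases only through $N_+$, the expectation $\mathbb E\rho^{-Z(t)}$ decays exponentially. Finally, $\rho_0^{-z}\le\rho^{-z/2}(\sqrt\rho/\rho_0)^{z_1}$. Cauchy–Schwarz and Lemma S1 complete the proof. ∎

### S4. Proof of Theorem 4

The first assertion is Lemma S3(ii). We apply (7) with $Z(0)=0$.

**The universal lower bound.** For $s_-<s<\theta$, the tilted set-point exceeds $m_0$, so the tilted network is ergodic. Thus $\widetilde{\mathbb E}r^{-Z(t)}\ge\widetilde{\mathbb P}(W(t)=0)$ stays bounded away from zero, and
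$$\liminf_{t\to\infty}\frac1t\log\mathbb Ee^{sY(t)}\ge\Lambda_*(s). \tag{22}$$
If $s_-$ is finite, Jensen's inequality gives $\mathbb Ee^{\alpha s_-Y}\le(\mathbb Ee^{s_-Y})^\alpha$ for $0<\alpha<1$. Letting $\alpha\uparrow1$ extends (22) to $s=s_-$. Letting $s\uparrow\theta$ in (22) proves the first part of (d).

**Parts (a) and (c).** For $s<0$ we have $r<1$ and $r^{-Z}\le r^{-Z_1}$. By Lemma S1, $\widetilde{\mathbb E}r^{-Z(t)}$ is bounded. With (22), this proves (a). For $s<s_-$, the tilted set-point is below $m_0$, and Lemma S3(iii) proves (c).

**Upper bound in (b).** Apply Lemma S3(i) to the tilted network with $\rho=r$. Since $(\theta/r)(r-1)=s$ and $\mu r(1/r-1)=-\Lambda_*(s)$, its function $\kappa$ satisfies
$$\widetilde\kappa(r)=\Lambda_0(s)-\Lambda_*(s). \tag{23}$$
So $\Lambda(s)\le\max\{\Lambda_*(s),\Lambda_0(s)\}$. By Lemma S2(ii), $\Lambda_0(s)<\Lambda_*(s)$ for small $s>0$.

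**Lower bound in (b).** By (22), we may assume that $\Lambda_0(s)>\Lambda_*(s)$. Fix $a$ strictly between these two values. Since $\Lambda_*(s)>sm$, we can choose $m'\in(m,a/s)$.

By (5), there are $x\in E$ and $T>0$ with $\mathbb E^0_x[e^{sY(T)};X(T)=x]\ge2e^{aT}$. Paths with $Y(T)<m'T$ contribute at most $e^{aT}$. Let $D_n$ be the event that each of the first $n$ time blocks of length $T$ ends at $x$ and has integrated output at least $m'T$. For $t=nT$, the Markov property gives
$$\mathbb E^0_x\big[e^{sY(t)};D_n\big]\ge e^{at}.$$

The closed loop reaches some state $(x,z_1,z_2)$ at time one with positive probability, so we may start there. Extend $\mathbb E^0$ to the closed loop with $k=0$. Keeping only the paths without actuation,
$$\mathbb Ee^{sY(t)}\ge\mathbb E^0\Big[\exp\Big(sY(t)-k\int_0^tZ_1\Big);\,D_n\Big]. \tag{24}$$

Condition on a path of $X$ in $D_n$. Then $N_+$ and $N_-$ are independent Poisson processes, with means $\mu u$ and $\theta Y(u)\ge\theta m'(u-T)$ at times $u\le t$. Fix $K$. Since $\theta m'>\mu$, the strong law gives a time $u_0$, independent of $n$ and of the path, such that
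$$Z_2\ge-Z\ge K\quad\text{on }[u_0,t]$$
with conditional probability at least $3/4$.

The conditional mean of $\eta\int_0^tZ_1Z_2$ is the mean number of comparisons, which is at most $z_1+\mu t$. The conditional mean of $\int_0^{u_0}Z_1$ is at most $u_0(z_1+\mu u_0)$. By Markov's inequality, with conditional probability at least $1/4$,
$$\int_0^tZ_1\le4u_0(z_1+\mu u_0)+\frac{4(z_1+\mu t)}{\eta K}.$$
So (24) gives a lower growth rate of at least $a-4k\mu/(\eta K)$ along $t=nT$. Since $Y$ is nondecreasing, the same holds along all $t$. Let $K\to\infty$ and $a\uparrow\Lambda_0(s)$.

**Second part of (d).** Delete any species that never appears in $E$. Under the first-order reactions, one molecule of $X_i$ founds a subcritical branching family. Let $Y_i(t)$ be its integrated output, and let $O_i$ be the integral of its size over all time.

By stability and (F1), applied with a small multiple of a linear Lyapunov vector, $O_i$ has an exponential moment. So does the lifetime of the family, which is at most $O_i$.

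Suppose that $s>0$ and $\Lambda(s)<\infty$. For every $n$, the closed loop can reach a state with $n$ molecules of $X_i$, by repeating a sequence of reactions that produces one. Their families evolve independently, whatever the controller and the feedback do. Hence
$$n\limsup_{t\to\infty}\frac1t\log\mathbb Ee^{sY_i(t)}\le\Lambda(s)$$
for every $n$, and this upper limit is zero. For $0<s'<s$, Hölder's inequality gives
$$\mathbb Ee^{s'Y_i(\infty)}\le\sum_{n\ge0}\big(\mathbb Ee^{sY_i(n+1)}\big)^{s'/s}\,\mathbb P(O_i\ge n)^{1-s'/s}<\infty .$$
This holds for every $s'<s$. By Hölder's inequality again,
$$e^{h_i}:=\mathbb E\exp\big(s'Y_i(\infty)+\delta O_i\big)$$
is finite for small $\delta>0$, and $h_i>0$. Conditioning on the first reaction of the family gives
$$\sum_{j\text{ of first order}}\lambda_j(e_i)\big(e^{h\cdot\zeta_j}-1\big)+s'\mathbf 1_{\{i=\ell\}}=-\delta ,$$
where $e_i$ is the state with a single molecule of $X_i$.

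Multiply by $x_i$ and sum over $i$. The remaining propensities are bounded, so (3) holds at $s'$. Thus $s\le s_c$. ∎

### S5. Proof of Corollary 5

Put $s=s(y)$, so that $sy-\Lambda_*(s)=I(y)$. By (6), for any event $D$ determined by time $t$,
$$\mathbb P(B_t\cap D)=e^{-tI(y)}\,\widetilde{\mathbb E}\big[r^{-Z(t)}e^{-s(Y(t)-yt)};\,B_t\cap D\big]. \tag{25}$$
On $B_t$ we have $s(Y(t)-yt)\ge0$.

For some $p>1$, the moment $\widetilde{\mathbb E}r^{-pZ(t)}$ is bounded in $t$. For $y<m$, this follows from Lemma S1. For $y>m$, it follows from Lemma S3(i), because $\widetilde\kappa(r)<0$ by (23) and $\widetilde\kappa$ is continuous. This proves the upper bound in (11).

The tilted network is exponentially ergodic. By Theorem 1, the event $\{0\le s(Y(t)-yt)\le\sqrt t\}$ has a positive limiting probability under $\widetilde{\mathbb P}$. Its intersection with $\{|Z(t)|\le K\}$ has probability bounded away from zero for large $t$, if $K$ is large. This proves the lower bound.

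Finally, let $D$ be the event that the time average of a bounded function differs from its tilted stationary mean by more than $\varepsilon$. Return cycles have exponential moments, so Cramér's bound shows that $\widetilde{\mathbb P}(D)$ decays exponentially in $t$. By (25) and Hölder's inequality, $\mathbb P(B_t\cap D)\le Ce^{-tI(y)-ct}$ for some $c>0$. Divide by the lower bound in (11). ∎

### S6. Proof of Theorem 6

We use the likelihood ratio method on a return cycle [21]. Put $\mathcal A_\pm=\int_0^\tau\lambda_\pm$, and evaluate $N_\pm$ and $Y$ at $\tau$.

For $a>0$ we have $\mathbb E\exp(-aN_\pm+(1-e^{-a})\mathcal A_\pm)\le1$. By (12) and Cauchy–Schwarz, $\mathcal A_\pm$ have exponential moments. The likelihood ratio of a cycle under the perturbed rates is
$$L_a=\exp\big(a(N_+-N_-)-(e^a-1)\mathcal A_+-(e^{-a}-1)\mathcal A_-\big).$$
For small $a$, dominated optional stopping gives $\mathbb EL_a=1$. The perturbed chain is therefore positive recurrent, and $m(a)=\mathbb E[L_aY]/\mathbb E[L_a\tau]$.

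Put $\Delta=Y-m\tau$ and $M=N_+-N_--\mathcal A_++\mathcal A_-$. Differentiation at $a=0$ and the martingale isometry give
$$\mathbb E[\Delta M]=m'(0)\,\mathbb E\tau=2m\,\mathbb E\tau,\qquad \mathbb E[M^2]=J\,\mathbb E\tau .$$
In particular, $J>0$. Since $\mathbb E[\Delta^2]=\sigma^2\,\mathbb E\tau$, Cauchy–Schwarz proves (13).

Equality holds if and only if $\theta\Delta=M$ almost surely, that is,
$$\int_0^\tau\big(\theta X_\ell-\mu+\lambda_+-\lambda_-\big)\,dt=N_+-N_- . \tag{26}$$
The two conditions in the theorem make both sides vanish, so they imply equality.

Conversely, assume (26), and condition on the sequence of reactions in the cycle. The right side becomes a constant. The left side is a finite linear combination of independent exponential holding times. So every coefficient vanishes, and $N_+=N_-$.

By irreducibility, every state lies on a cycle of positive probability. Hence $\lambda_+-\lambda_-=\mu-\theta x_\ell$ everywhere. Also, $N_+-N_-$ vanishes along every closed path through the initial state. Its value along a path from that state to $w$ therefore depends only on $w$. This value defines $Z(w)$ and gives (2).

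On the whole lattice, distinct mass-action monomials are linearly independent. The identity $\lambda_+-\lambda_-=\mu-\theta x_\ell$ then forces $\lambda_+=\mu$ and $\lambda_-=\theta x_\ell$.

It remains to see that $Z$ is linear up to a constant. A sequence of reactions from $0$ to $e_i$ can also be fired from any state $w$, and leads to $w+e_i$. Hence $Z(w+e_i)-Z(w)$ does not depend on $w$. ∎
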